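\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Limit Cycle Stability for\\
Finite Control Set Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns finite control set model predictive control (FCS-MPC) of
discrete-time switched affine systems. Xu and Lazar showed that a periodic
invariant terminal tube, decreasing periodic terminal costs and
$\mathcal{K}_\infty$ bounds on the costs make FCS-MPC recursively feasible
and a prescribed limit cycle asymptotically stable, for all states that are
feasible at the initial time. We give a short, self-contained proof under the
same hypotheses. The inputs already applied and the inputs currently planned
are treated as one sequence, whose cost is counted from the initial time.
Appending a limit cycle input cannot increase this cost, and feasibility,
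convergence and stability all follow from this one inequality. The comparison
of whole sequences is borrowed from the analysis of rollout algorithms.
Neither dynamic programming nor a Lyapunov theorem is needed. If the optimal
cost is bounded on the feasible states, an explicit uniform convergence bound
also follows.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A switched affine system, such as a power converter, can rarely be held at its
desired operating point, because only finitely many inputs are available.
Stability results for finite control set model predictive control (FCS-MPC)
have therefore often been limited to ultimate boundedness \cite{AQ}. A sharper
goal is to stabilize a periodic orbit of the system \cite{EDD,SASJ}. Xu and
Lazar \cite[Theorem~9]{XL} proved that FCS-MPC achieves this goal when the
limit cycle input serves as the terminal control law. Their proof verifies
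feasibility of a shifted input sequence, bounds the value function from below,
bounds it from above near the cycle, extends that bound to all feasible states
and establishes a decrease. It then invokes a time-varying Lyapunov theorem.

Shorter arguments are available in general MPC theory, which covers
time-varying problems \cite{KG,KMA} and discrete inputs \cite{RR}. They
establish two properties of the value function: it decreases in closed loop,
and the terminal cost bounds it on the terminal set. The direct method obtains
the first by shifting the optimal sequence and subtracting two costs, and the
second by a separate $N$-step estimate. The monotonicity method obtains both
from the Bellman equation and an induction on the horizon; see \cite{MRRS},
\cite[Proposition~2.18]{RMD} and the recent treatment in \cite{KMST}. Either
method ends with a Lyapunov theorem, or with a summation of the decrease and
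an $\varepsilon$--$\delta$ argument as in \cite{SMR}.

These steps merge into one if the cost is always counted from the initial
time. The contributions of this note are:
\begin{itemize}
\item[\textit{(i)}] A proof of the theorem of Xu and Lazar, under their
hypotheses and for every initially feasible state, from a single comparison of
input sequences;
\item[\textit{(ii)}] An explicit $\mathcal{KL}$ bound on the tracking error
when, in addition, the optimal cost is bounded on the feasible states.
\end{itemize}

\begin{rem}
The idea of comparing whole trajectories that share their past comes from the
cost improvement proof for rollout algorithms by Bertsekas, Tsitsiklis and Wu
\cite{BTW}. Its constrained form \cite[Proposition~2.1]{B20} is the closest
precedent known to us, and the link between rollout and MPC is due to
Bertsekas \cite{B05}. That proposition treats a fixed final time and does not
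address stability. Here the sequences grow in length, and comparison with the
empty sequence gives Lyapunov stability. Appending a terminal input is
classical \cite{MRRS}. What we offer is a simpler proof, not a new stability
mechanism.
\end{rem}

Section~\ref{sec:prelim} fixes the system and the limit cycle.
Section~\ref{sec:mpc} states the controller and its hypotheses and proves the
theorem. Section~\ref{sec:ex} shows by an example why the feasible set must
depend on the phase of the cycle, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation and basic definitions}
We write $\mathbb{R}_+$ and $\mathbb{I}_+$ for the non-negative reals and
integers, and $\mathbb{I}_{[i,j]}$ for the integers from $i$ to $j$. The class
$\mathcal{K}_\infty$ consists of the increasing bijections of $\mathbb{R}_+$.
A function $\rho(s,k)$ is of class $\mathcal{KL}$ if it is continuous and
strictly increasing in $s$ with $\rho(0,k)=0$, and decreases to zero as
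$k\to\infty$.

\section{Preliminaries}\label{sec:prelim}

The system is
\begin{equation}\label{eq:sys}
\begin{split}
x(k+1)&=f(x(k),u(k)),\\
f(x,u)&:=A(u)x+b(u),
\end{split}
\end{equation}
with a state constraint set $\mathbb{X}\subseteq\mathbb{R}^{n_x}$ and a finite
control set $\mathbb{U}\subset\mathbb{R}^{n_u}$. A limit cycle is given, that
is, a $p$-periodic solution
$(\overline{x}(k),\overline{u}(k))\in\mathbb{X}\times\mathbb{U}$ of
\eqref{eq:sys}. In \cite{XL} it is selected by an offline optimization, which
plays no role below. The tracking error is $z(k):=x(k)-\overline{x}(k)$.

\section{Limit cycle FCS-MPC}\label{sec:mpc}

Fix a horizon $N\geq1$, a stage cost
$l:\mathbb{R}^{n_x}\times\mathbb{R}^{n_u}\to\mathbb{R}_+$, terminal costs
$F_j:\mathbb{R}^{n_x}\to\mathbb{R}_+$ and terminal sets $\mathcal{X}_j$.
Subscripts of $F$ and $\mathcal{X}$ are read modulo $p$. For a state $x_0=x$
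at time $k$ and inputs $U=(u_0,\ldots,u_{N-1})$, let $x_{i+1}=f(x_i,u_i)$ and
\begin{equation*}
\begin{split}
J(x,U,k):={}&\sum_{i=0}^{N-1}
l\big(x_i-\overline{x}(k+i),\,u_i-\overline{u}(k+i)\big)\\
&+F_{k+N}\big(x_N-\overline{x}(k+N)\big).
\end{split}
\end{equation*}
At time $k$ the controller solves, for $x=x(k)$,
\begin{equation}\label{eq:mpc}
\begin{split}
\min_{U\in\mathbb{U}^N}\;&J(x,U,k)\\
\text{s.t. }\;&x_1,\ldots,x_{N-1}\in\mathbb{X},\quad x_N\in\mathcal{X}_{k+N},
\end{split}
\end{equation}
and applies the first entry of a minimizer. Ties may be broken arbitrarily.
Let $\mathbb{X}_f(N,k)$ be the set of $x\in\mathbb{X}$ for which
\eqref{eq:mpc} is feasible. On this set the minimum is attained, because
$\mathbb{U}^N$ is finite, and we denote it by $J^*(x,k)$.

\subsection{Terminal ingredients}

The hypotheses are those of \cite{XL}: its Definition~5, its terminal cost
condition and its Assumption~7.

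\begin{assum}\label{as:term}
For every $j\in\mathbb{I}_+$ we have
$\overline{x}(j)\in\operatorname{int}(\mathcal{X}_j)$ and
$\mathcal{X}_j\subseteq\mathbb{X}$. For every $x\in\mathcal{X}_j$, the
successor $x^+:=f(x,\overline{u}(j))$ lies in $\mathcal{X}_{j+1}$ and
\begin{equation}\label{eq:dec}
\begin{split}
l\big(x-\overline{x}(j),0\big)+F_{j+1}\big(x^+&-\overline{x}(j+1)\big)\\
&\leq F_j\big(x-\overline{x}(j)\big).
\end{split}
\end{equation}
\end{assum}

\begin{assum}\label{as:bounds}
There are $\alpha_1,\beta_1\in\mathcal{K}_\infty$ such that, for every
$k\in\mathbb{I}_+$,
\begin{subequations}
\begin{align}
l\big(x-\overline{x}(k),u-\overline{u}(k)\big)
&\geq\alpha_1(\|x-\overline{x}(k)\|),\nonumber\\
&\forall x\in\mathbb{X}_f(N,k),\ \forall u\in\mathbb{U},\label{eq:low}\\
F_{k+N}\big(x-\overline{x}(k)\big)
&\leq\beta_1(\|x-\overline{x}(k)\|),\nonumber\\
&\forall x\in\mathcal{X}_k.\label{eq:up}
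\end{align}
\end{subequations}
\end{assum}

Since there are only $p$ terminal sets, we can fix $r>0$ such that each
$\mathcal{X}_j$ contains the closed ball of radius $r$ around
$\overline{x}(j)$. The index $k+N$ in \eqref{eq:up} takes every value modulo
$p$, so for all $j$
\begin{equation}\label{eq:ball}
\|z\|\leq r\ \Rightarrow\
\overline{x}(j)+z\in\mathcal{X}_j,\ \ F_j(z)\leq\beta_1(\|z\|).
\end{equation}

\begin{rem}
In \cite{XL} the set of feasible states is written $\mathbb{X}_f(N)$, without
a time index. The proof given there takes membership of $x(0)$ to mean that
\eqref{eq:mpc} is feasible at time $0$, and applies \eqref{eq:low} at every
closed-loop state. Our notation makes this explicit; see also
Section~\ref{sec:ex}. The requirement $x\in\mathbb{X}$ may be dropped from the
definition of $\mathbb{X}_f(N,k)$ without affecting the argument, as all later
states lie in $\mathbb{X}$ anyway.
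\end{rem}

\subsection{Recursive feasibility and limit cycle stability}

The case $k_0=0$ of the next result contains \cite[Theorem~9]{XL}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:term} and~\ref{as:bounds} hold, and let the controller
start at any time $k_0\in\mathbb{I}_+$.
\begin{enumerate}
\item[\textit{(i)}] If $x(k_0)\in\mathbb{X}_f(N,k_0)$, then
$x(k)\in\mathbb{X}_f(N,k)$ for all $k\geq k_0$.
\item[\textit{(ii)}] The origin of the closed-loop error dynamics is
asymptotically stable, and $z(k)\to0$ for all
$x(k_0)\in\mathbb{X}_f(N,k_0)$. More precisely, for these states
\begin{equation}\label{eq:sum}
\sum_{k\geq k_0}\alpha_1(\|z(k)\|)\leq J^*(x(k_0),k_0)<\infty,
\end{equation}
and every state with $\|z(k_0)\|\leq r$ belongs to $\mathbb{X}_f(N,k_0)$ and
satisfies
\begin{equation}\label{eq:loc}
J^*(x(k_0),k_0)\leq\beta_1(\|z(k_0)\|).
\end{equation}
\end{enumerate}
\end{thm}

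\begin{pf}
Relabel time so that $k_0=0$, and fix $x(0)$. An input sequence
$w\in\mathbb{U}^n$ of any length $n\geq0$ produces states
$\xi_0=x(0),\xi_1,\ldots,\xi_n$. Define its cost by
\begin{equation*}
C(w):=\sum_{t=0}^{n-1}l\big(\xi_t-\overline{x}(t),w_t-\overline{u}(t)\big)
+F_n\big(\xi_n-\overline{x}(n)\big)
\end{equation*}
if $\xi_1,\ldots,\xi_n\in\mathbb{X}$ and $\xi_n\in\mathcal{X}_n$, and by
$C(w):=\infty$ otherwise. If $C(w)<\infty$, then appending $\overline{u}(n)$
leads to a state in $\mathcal{X}_{n+1}\subseteq\mathbb{X}$ and replaces the
last term of $C(w)$ by the left side of \eqref{eq:dec}. Hence
\begin{equation}\label{eq:pad}
C(w,\overline{u}(n))\leq C(w).
\end{equation}

Suppose that $u(0),\ldots,u(k-1)$ have been applied. Let $w$ be any sequence
of finite cost and of length at most $k+N$ that starts with these inputs. In
particular, $x(1),\ldots,x(k)\in\mathbb{X}$. So solving \eqref{eq:mpc} at time
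$k$ is the same as minimizing $C$ over the sequences of length $k+N$ with this
start: $C$ is finite exactly when the last $N$ entries are feasible, and it
then equals $J$ plus the stage costs already incurred. By \eqref{eq:pad}, $w$
extends to such a sequence at no extra cost. Therefore \eqref{eq:mpc} is
feasible, and the sequence $W_k$ formed by the applied inputs and the chosen
minimizer satisfies
\begin{equation}\label{eq:key}
C(W_k)\leq C(w).
\end{equation}

\textit{(i)}~If $x(0)\in\mathbb{X}_f(N,0)$, then $W_0$ exists and
$C(W_0)=J^*(x(0),0)<\infty$. For $k\geq1$, the sequence $W_{k-1}$ starts with
$u(0),\ldots,u(k-1)$, so we may take $w=W_{k-1}$. By induction,
$x(k)\in\mathbb{X}_f(N,k)$ and $C(W_k)\leq C(W_0)$ for all $k$.

\textit{(ii)}~The first $k+1$ terms of $C(W_k)$ are the closed-loop stage
costs, and the others are non-negative. By \eqref{eq:low},
\begin{equation*}
\sum_{t=0}^{k}\alpha_1(\|z(t)\|)\leq C(W_k)\leq C(W_0).
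\end{equation*}
This is \eqref{eq:sum}, and it forces $z(k)\to0$. If $\|z(0)\|\leq r$, then by
\eqref{eq:ball} the empty sequence has cost
$F_0(z(0))\leq\beta_1(\|z(0)\|)$. Taking it as $w$ at time $0$ gives
feasibility and \eqref{eq:loc}. Then
$\|z(k)\|\leq\alpha_1^{-1}(\beta_1(\|z(0)\|))$ for all $k$, which is Lyapunov
stability.
\hfill$\qed$
\end{pf}

\begin{rem}
Recursive feasibility, the decrease of the value function and its bound by the
terminal cost are all contained in \eqref{eq:key}, with $w$ the previous
sequence or the empty one. No inputs are re-indexed and no costs are
subtracted. No telescoping is needed either, since $C$ already contains the
closed-loop sum. The proof does not use that $f$ is affine, that $\mathbb{X}$
is convex or bounded, or that the costs are continuous.
\end{rem}

The proof in \cite{XL} also uses a bound $d$ on the optimal cost over all
feasible states. Such a bound exists, for instance, if $\mathbb{X}$ is bounded
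and the costs are continuous. Theorem~\ref{thm:main} does not need it. When it
is available, we also recover the uniform convergence that a Lyapunov theorem
would provide.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, suppose also that $J^*(x,k)\leq d$
for all $k\in\mathbb{I}_+$ and $x\in\mathbb{X}_f(N,k)$. Put
$\alpha_2(s):=\max\{\beta_1(s),\,ds/r\}$, as in \cite{XL}. Then, for all
$x(k_0)\in\mathbb{X}_f(N,k_0)$ and $k\geq k_0$,
\begin{equation*}
\|z(k)\|\leq\big(\alpha_1^{-1}\circ\alpha_2\circ\alpha_1^{-1}\big)
\left(\frac{\alpha_2(\|z(k_0)\|)}{k-k_0+1}\right).
\end{equation*}
The right side is of class $\mathcal{KL}$ in $(\|z(k_0)\|,k-k_0)$.
\end{cor}

\begin{pf}
Apply Theorem~\ref{thm:main} from any time $m\geq k_0$, bounding $J^*$ by
\eqref{eq:loc} if $\|z(m)\|\leq r$ and by $d$ otherwise. This gives
\begin{equation*}
\sum_{t\geq m}\alpha_1(\|z(t)\|)\leq\alpha_2(\|z(m)\|).
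\end{equation*}
The case $m=k_0$ shows that some $\tau\in\mathbb{I}_{[k_0,k]}$ has
$\alpha_1(\|z(\tau)\|)\leq\alpha_2(\|z(k_0)\|)/(k-k_0+1)$. The case $m=\tau$
gives $\alpha_1(\|z(k)\|)\leq\alpha_2(\|z(\tau)\|)$. Combining the two
inequalities proves the claim.
\hfill$\qed$
\end{pf}

\section{Illustrative Example}\label{sec:ex}

Section~4.3 of \cite{XL} computes $\mathbb{X}_f(N)$ backwards from the union of
all terminal sets, which yields $\bigcup_{j=0}^{p-1}\mathbb{X}_f(N,j)$.
Theorem~\ref{thm:main} covers every state in this union, provided that the
controller starts at a phase $k_0=j$ for which that state is feasible. This
proviso cannot be removed.

\textbf{Example 1.} Let $f(x,u)=-x/2+u$, $\mathbb{U}=\{-1,1\}$,
$\mathbb{X}=[-3,3]$ and $N=1$. Consider the $2$-periodic limit cycle
\begin{equation*}
(\overline{x}(0),\overline{u}(0))=(2,-1),\qquad
(\overline{x}(1),\overline{u}(1))=(-2,1),
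\end{equation*}
with $\mathcal{X}_0=[1,3]$, $\mathcal{X}_1=[-3,-1]$, $l(z,v)=3z^2+v^2$ and
$F_0(z)=F_1(z)=4z^2$. The limit cycle input maps $z$ to $-z/2$. Hence the tube
is invariant and \eqref{eq:dec} holds with equality.
Assumption~\ref{as:bounds} holds with $\alpha_1(s)=3s^2$ and
$\beta_1(s)=4s^2$.

The state $x=-2$ has the successors $0$ and $2$. It can reach $\mathcal{X}_0$,
so it belongs to the union above. It cannot reach $\mathcal{X}_1$, so
\eqref{eq:mpc} is infeasible at time $0$. Thus the initial states in
\cite[Theorem~9]{XL} must be understood as those in $\mathbb{X}_f(N,0)$, as
they are in the proof given there.

\section{Conclusions}\label{sec:concl}

Under the terminal conditions and cost bounds of Xu and Lazar, recursive
feasibility and asymptotic stability of limit cycle FCS-MPC follow, for every
initially feasible state, from the fact that appending a limit cycle input
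does not increase the cost of an input sequence. Comparison with the previous
sequence gives feasibility and convergence. Comparison with the empty sequence
gives stability.

\end{document}
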